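# Inference in dynamic Bayesian networks through crude covers of the belief states

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian network is processed one variable or one time slice at a time, the current belief is customarily simplified by removing weak dependences or small probabilities. The resulting error can grow exponentially, even if every exact belief is very close to a simple one. We show that the mere existence of crude simplifications nevertheless permits accurate inference. Suppose that, except with probability $\eta$, the exact belief in the true state is at every step at most $K$ times its probability under some junction tree with $r$ non-zero entries per table. These junction trees may depend on the evidence so far and need not be known. They must fit a given hierarchical grouping of the variables, as must the time slices if slices are used. Then the joint posterior can be sampled in time polynomial in the size of the model, $r$, $K$ and $1/\epsilon$, with total variation error at most $\eta+\epsilon$ on average over evidence drawn from the model. No mixing, positivity or weak coupling is assumed. When the tables are given by oracles, neither the term $\eta$ nor a cost of order $K$ can be avoided. A variant with a larger error term treats arbitrary dependence trees and sparse directed models in a given order.

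**Key words.** belief network, dynamic Bayesian network, edge removal, annihilation, posterior evidence, filtering, smoothing, tree tensor, sequential Monte Carlo.

## 1 Introduction

Exact inference in a Bayesian network becomes infeasible when the belief universes of its junction tree grow large. Jensen & Andersen (1990) responded by annihilating the smallest entries of the tables, and Kjærulff (1993) by removing edges of small conditional mutual information. Kjærulff proved that the information lost in successive removals adds up to the Kullback-Leibler divergence of the final approximation. He left two problems. One was to bound the error after evidence has arrived. The other was to work from the original conditional probabilities, since his scheme begins by constructing the junction tree which it is meant to reduce.

Both problems are acute in dynamic networks. There the natural remedy is to alternate between updating the current belief and simplifying it. Each simplification is then applied to the result of the previous one, and the losses of the exact beliefs no longer control the error. In Section 6.1 the error nearly doubles at every step.

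Existing guarantees deal with this by further assumptions. Boyen & Koller (1998) assume that the transitions mix and that each simplification performed adds little to the divergence from the exact belief. Rebeschini & van Handel (2015) obtain local bounds for a block particle filter under weak interactions. Zhao & Cui (2024) represent beliefs by squared tensor trains and bound the accumulated error in terms of the errors of the approximations actually computed. None of these results says that good approximations can be found whenever the exact beliefs have them.

We prove such a statement, and the approximations need not even be good. It is enough that each exact belief $\pi_t$ satisfies $\pi_t\le Kq_t$ along most trajectories, where $q_t$ is a small junction tree or a mixture of a few. Thus $\pi_t$ may be at total variation distance $1-1/K$ from $q_t$. The factor $K$ enters only the running time, and does so polynomially. The error is at most the probability that the inequality ever fails, plus a term which can be made arbitrarily small (Theorem 2).

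Two restrictions apply. The error is averaged over evidence drawn from the model. Also, the junction trees must fit a given hierarchy of subsets of the variables, called a layout, and a whole time slice can be treated as one step only if it fits the layout too. The edges removed, the entries annihilated and the remaining tables are all unknown to the procedure. Theorem 3 replaces the layout by other structural assumptions, at the price of a larger error term.

The method never uses a simplified function as a belief. Such functions only steer a backward simulation, which recomputes beliefs from the original tables. They are chosen to cover the recomputed belief up to a polynomial factor. The main point is that the mass missed by a new cover can be made small regardless of the mass missed earlier, while the size of the cover and its factor stay the same at every step.

Several ingredients are known. Sinclair & Jerrum (1989) showed that given estimates within a polynomial factor can be sharpened by simulation, and Jerrum, Sinclair & Vigoda (2004) learn such estimates stage by stage. Golowich et al. (2026) analyse particle methods whose given guiding functions are accurate only on average. Backward particle passes with artificial distributions appear in Briers, Doucet & Maskell (2010). Beliefs or guiding functions are fitted to particles by Koller & Fratkina (1998) and by Guarniero, Johansen & Lee (2017), and Zhao & Cui (2024) use their approximations as proposals. Building a mixture from successive residuals is a form of boosting (cf. Tolstikhin et al. 2017). Lemma 3 adapts a learning algorithm of Bakshi et al. (2024). Our contribution is the reduction of sequential inference to covering (Theorem 1) and the guarantees which follow from it.

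Section 2 fixes the terminology. Section 3 constructs covers, and Section 4 analyses the backward simulation. Section 5 combines the two and states the main results. Section 6 gives applications and limitations, and Section 7 lists what remains open.

## 2 Terminology

All variables are discrete with at most $d\ge2$ states, and $\mathrm{Sp}(V)$ denotes the set of configurations of a set $V$ of variables. For $h\ge0$, we write $h(F)$ for the sum of $h$ over a set $F$, and $h\{\cdots\}$ for its sum over the configurations satisfying a condition. Inner products and norms of functions are Euclidean. Logarithms are natural unless marked otherwise.

Running times count operations on real numbers, including square roots, logarithms and random choices. Diagonalization of a symmetric matrix is counted as a polynomial number of operations. Every polynomial bound may involve the size of the model.

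### 2.1 Sequential models

A *sequential model* has sets $V_0=\emptyset,V_1,\dots,V_T$ of at most $n$ variables, hidden configurations $X_t\in\mathrm{Sp}(V_t)$, and observations $Y_t$ with at most $d^n$ values each. Its probability function is

$$p(x,y)=\prod_{t=1}^T P_t(x_t,y_t\mid x_{t-1},y_1,\dots,y_{t-1}).$$

For fixed evidence $y$ we regard the $t$th factor as a matrix $M_t(x_{t-1},x_t)$, and put

$$\alpha_0=1,\qquad \alpha_t=\alpha_{t-1}M_t,\qquad Z_t=\sum\alpha_t,\qquad \pi_t=\alpha_t/Z_t .$$

Then $Z_t=p(y_1,\dots,y_t)$, and $\pi_t$ is the exact *belief* at step $t$. We append a closing step with $V_{T+1}=\emptyset$ and $M_{T+1}=1$.

Any Bayesian network with any set of observed variables gives a sequential model with *elementary steps*. Order the variables so that parents precede children. A step introduces the next variable if it is hidden, records its value if it is observed, or sums out one hidden variable whose children have all been treated. Table entries need only be evaluated, so the number of parents is unrestricted.

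Suppose that a procedure receives $y$ and returns a path $(x_1,\dots,x_T)$ with distribution $\nu_y$. Its *posterior error* is

$$E\,\max_F\,\bigl|p(F\mid Y)-\nu_Y(F)\bigr|,$$

where $F$ ranges over all sets of paths and $Y$ is drawn from the model.

We write $C(\pi,q)=\sum\pi\log(\pi/q)$ for the Kullback-Leibler divergence. It is at least $\sum\pi\,(\log(\pi/q)-1+q/\pi)$, summed over the support of $\pi$, and all terms of this sum are non-negative. Hence

$$\pi\{\pi>Kq\}\le\frac{C(\pi,q)}{\log K-1}\qquad\text{for }K>e. \tag{1}$$

### 2.2 Layouts and junction trees

A *layout* of $V$ is a rooted binary tree whose leaves are the variables. Each node is identified with the set $A$ of leaves below it. A function $\phi$ on $\mathrm{Sp}(V)$ defines a matrix $\phi_A$ with rows indexed by $\mathrm{Sp}(A)$ and columns by $\mathrm{Sp}(V\setminus A)$. The *rank* of $\phi$ is the largest rank of these matrices.

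**Definition 1 (Fitting a layout)** A probability function $q$ *fits* a layout *with $r$ states* if it factorizes according to an undirected graph with the following property. For each node $A$ of the layout, some set $S$ separates $A\setminus S$ from $V\setminus(A\cup S)$ and has at most $r$ configurations of positive probability. □

Every junction tree with at most $r$ non-zero entries in each clique marginal fits some layout with $r$ states. To obtain one, attach each variable to a clique containing it and split the nodes of high degree. A single layout accommodates many graphs. For variables on a line, it accommodates every graph in which at most $\log_d r$ variables to the left of any point have neighbours to the right, provided $r\ge d$.

**Lemma 1** *If $q'$ is a mixture of $m$ probability functions, each fitting the layout with $r$ states, then $q'\le mq$ for a probability function $q$ such that $\sqrt q$ has rank at most $mr$.*

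**Proof:** Write $q'=\sum_j w_jq_j$. Fix a node $A$ and let $S$ be the separating set for $q_j$. Restricted to one configuration of $S$, the function $\sqrt{q_j}$ is a function of $x_A$ times a function of $x_{V\setminus A}$. So $\sqrt{q_j}$ has rank at most $r$, and $\phi=\sum_j\sqrt{w_jq_j}$ has rank at most $mr$. Since $\phi^2\ge q'$ and $\|\phi\|\le\sum_j\sqrt{w_j}\le\sqrt m$, we may take $q=\phi^2/\|\phi\|^2$. □

A function is *stored with width $R$* if each node of the layout carries at most $R$ functions, with the given one at the root. The functions at a leaf are tabulated. Those at an inner node are given as linear combinations of products of functions at its two children.

The product of two stored functions can be stored with the product of their widths. The sum of a stored function over any set of variables, with the others fixed, is computed in one pass from the leaves to the root. Hence, if a probability function is a sum of stored functions, its marginals and conditionals can be evaluated and sampled in polynomial time. This applies to $\psi^2$ for any stored unit vector $\psi$.

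### 2.3 Guides

A *guide* is a probability function with a description from which it can be evaluated and sampled in time polynomial in the size of the description.

**Definition 2 (Tractable step)** Step $t$ is *tractable* for a guide $u$ on $\mathrm{Sp}(V_{t-1})$ if, given $y_1,\dots,y_t$, we can in polynomial time

(i) evaluate $(uM_t)(x)$ and, when it is positive, draw $z$ with probability $u(z)M_t(z,x)/(uM_t)(x)$;

(ii) evaluate and sample a probability function $\sigma$ with $uM_t\le\kappa\sigma$, where the numbers $\kappa=\kappa(y_t)$ sum to at most $d$ over the values of $y_t$. □

We say that a model has *stored slices* if $V_1=\dots=V_T$ have a common layout and each $M_t(x,x')$ is given in stored form, with leaf $v$ standing for the pair $(x_v,x'_v)$. The width counts as part of the size of the model. A dynamic network with nearest-neighbour interactions on a line and local observations has this form.

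**Lemma 2** *Elementary steps are tractable for every guide. Stored slices are tractable for every average of squares of stored unit vectors.*

**Proof:** For an elementary step, each column of $M_t$ has at most $d$ non-zero entries, at known positions, which gives (i). When a variable is introduced or summed out, take $\sigma=uM_t$ and $\kappa=1$. When one is observed, take $\sigma=u$ and $\kappa=1$.

For a stored slice, $u(x)M_t(x,x')$ is a sum of stored functions, which gives (i). Let $\kappa$ be its total mass and let $\sigma=uM_t/\kappa$, with $\sigma$ uniform if $\kappa=0$. These $\kappa$ sum to one. □

For the closing step we need only (i), which holds for every guide.

## 3 Covering a belief potential

The functions to be covered will be incomplete and noisy versions of the exact beliefs. They need not be close to any simple function. We ask only that the part of them lying below a simple function be covered.

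**Definition 3 (Covering procedure)** Let $\mathcal Q$ be a class of probability functions on $\mathrm{Sp}(V)$, let $0<\delta<1$ and let $\omega\ge0$. A *covering procedure* for $\mathcal Q$ with *accuracy* $\delta$ and *slack* $\omega$ receives a number $B\ge1$, a probability function $\sigma$ which it can evaluate and sample, and a function $0\le h\le B\sigma$ which it can evaluate. It returns a guide $u$, and the following hold.

(i) The number of operations and calls is polynomial in $B$ and $1/\delta$.

(ii) The size of $u$ and a known factor $\Lambda\ge1$ are bounded by a polynomial in $1/\delta$ which does not depend on $B$, $\sigma$ or $h$.

(iii) If $\sum h\le1$, then with probability at least $1-\delta$,

$$h\{\Lambda u<h\le q\}\le\delta+\omega\,h\{h>q\}\qquad\text{for all }q\in\mathcal Q. \tag{2}$$

The polynomials may involve $n$, $d$ and the parameter $r$ of the class. □

Condition (ii) is what will prevent the guides from deteriorating over time.

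### 3.1 Covering by squares

Let $\mathcal S(r,\zeta)$ be the class of probability functions whose square roots lie within distance $\zeta$ of a function of rank at most $r$ on a given layout.

Bakshi et al. (2024, Theorem 1.5), building on Cramer et al. (2010), prove a version of the next lemma for a linear layout and copies of a quantum state. Cedillo Vayson de Pradenne & Cotler (2026) treat trees in that setting. We need a version based on evaluations, and obtain it with estimators of the kind used by Van den Nest (2011).

**Lemma 3** *Let $g\ge0$ satisfy $\|g\|\le1$ and $g^2\le B\sigma$, and let $0<\tau,\gamma<1$. With a number of operations and calls polynomial in $r$, $B$, $1/\tau$ and $1/\gamma$, we can compute a unit vector $\psi$, stored with width at most $R=\max(d,12n^2r/\tau^2)$, such that with probability at least $1-\gamma$*

$$\langle\psi,g\rangle\ge\langle\phi,g\rangle-\tau$$

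*for every $\phi$ of rank at most $r$ with $\|\phi\|\le1$.*

**Proof:** Put $\vartheta=\tau^2/(12n^2r)$. We construct spaces $U_A$ of functions on $\mathrm{Sp}(A)$, with stored orthonormal bases, from the leaves upwards. At a leaf we take all functions.

Let $A$ be an inner node other than the root, with children $A'$ and $A''$, and let $e_1,e_2,\dots$ be the product basis of $U_{A'}\otimes U_{A''}$. The matrix

$$\Theta_{ij}=\sum_{a,a',b}e_i(a)\,g(a,b)\,g(a',b)\,e_j(a')$$

is positive semidefinite with trace at most one. Draw $(a,b)$ from $\sigma$ and, independently, $a'$ from $e_j^2$. Then

$$\frac{e_i(a)\,g(a,b)\,g(a',b)}{\sigma(a,b)\,e_j(a')}$$

has mean $\Theta_{ij}$ and second moment at most $B\sum e_i(a)^2g(a',b)^2\le B$. By Chebyshev's inequality, polynomially many draws give a symmetric estimate within $\vartheta$ of $\Theta$ in operator norm, except with probability $\gamma/n$.

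Let $U_A$ be spanned by the eigenvectors of the estimate with eigenvalues above $2\vartheta$. The quadratic form of $\Theta$ exceeds $\vartheta$ on each of them, so $\dim U_A\le1/\vartheta$. On unit vectors orthogonal to them it is at most $3\vartheta$. If $P_A$ and $Q_A$ denote the orthogonal projections on $U_A$ and $U_{A'}\otimes U_{A''}$, this means that

$$\|(Q_A-P_A)\,g_A\|_{\rm op}\le\sqrt{3\vartheta}. \tag{3}$$

Regard the $P_A$ as operators on functions on $\mathrm{Sp}(V)$. They commute, since any two have nested ranges or act on disjoint sets of variables. Their product $\Pi$ is the projection on the tensor product of the two spaces below the root.

Apply them to $g$ one at a time, children before parents. The part removed at $A$ has matrix $(Q_A-P_A)\,g_A\,P'$, where $P'$ is the product of the earlier projections at nodes disjoint from $A$. By (3), its operator norm is at most $\sqrt{3\vartheta}$. The singular values of $\phi_A$ sum to at most $\sqrt r$. There are fewer than $n$ such nodes, so

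$$|\langle\phi,g-\Pi g\rangle|\le n\sqrt{3\vartheta r}=\tau/2,\qquad\text{and hence}\qquad\|\Pi g\|\ge\langle\phi,g\rangle-\tau/2 .$$

If $V$ has at most one variable, we simply take $\Pi$ to be the identity.

For a basis function $e$ of the range of $\Pi$ and $x$ drawn from $e^2$, the ratio $g(x)/e(x)$ has mean $\langle e,g\rangle$ and second moment at most one. Except with probability $\gamma/n$, we therefore obtain $\chi$ in the range of $\Pi$ with $\|\chi-\Pi g\|\le\tau/4$. Then $\psi=\chi/\|\chi\|$ satisfies

$$\langle\psi,g\rangle=\langle\psi,\Pi g\rangle\ge\|\chi\|-\tau/4\ge\|\Pi g\|-\tau/2 .$$

If $\chi=0$, then $\langle\phi,g\rangle<\tau$ and the positive constant unit vector will do. We also stop and return that vector if some dimension exceeds $R$. The bounds on time and width thus hold on every run, even if $\|g\|>1$. □

**Lemma 4** *The class $\mathcal S(r,\delta/4)$ has a covering procedure with accuracy $\delta$ and slack zero. Its guides are averages of squares of stored unit vectors.*

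**Proof:** Let $L=\lfloor16/\delta^2\rfloor+1$ and $G_1=\mathrm{Sp}(V)$. For $l=1,\dots,L$, apply Lemma 3 to $g=\sqrt h\,1_{G_l}$ with $\tau=\delta/4$ and $\gamma=\delta/L$. Call the result $\psi_l$, and put

$$G_{l+1}=\{x\in G_l: h(x)>16\,\psi_l(x)^2/\delta^2\}.$$

Return $u=L^{-1}\sum_l\psi_l^2$, and let $\Lambda=16L/\delta^2$. Conditions (i) and (ii) hold, and $\{h>\Lambda u\}\subseteq G_{L+1}$.

Assume that $\sum h\le1$ and that all rounds succeed. Suppose that (2) fails for some $q$. Then $h(G_l\cap\{h\le q\})>\delta$ in every round, and so $\langle\sqrt q,g\rangle>\delta$.

Choose $\phi$ of rank at most $r$ within $\delta/4$ of $\sqrt q$. Replacing $\phi$ by the projection of $\sqrt q$ on its span, we may assume that $\|\phi\|\le1$. Then $\langle\phi,g\rangle>3\delta/4$, and so $\langle\psi_l,g\rangle>\delta/2$.

On $G_{l+1}$ we have $|\psi_l|<\delta\sqrt h/4$, so this set contributes at most $\delta/4$ to the last inner product. The Cauchy-Schwarz inequality now gives $h(G_l\setminus G_{l+1})>\delta^2/16$. Summing over the $L$ rounds contradicts $\sum h\le1$. □

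### 3.2 Covering by maximum likelihood

For two further classes no layout is needed. The first, $\mathcal T$, consists of all Bayesian networks on $V$ in which each variable has at most one parent. For the second, $\mathcal D(r)$, an ordering of $V$ is given. Each variable has a non-empty list of at most $r$ candidate parent sets among its predecessors, each with at most $r$ configurations. The class consists of all networks whose parent sets come from the lists. Its members may have large treewidth.

In both classes the member of maximum likelihood for a weighted sample can be found in polynomial time. For $\mathcal T$ this is the spanning tree algorithm of Chow & Liu (1968). For $\mathcal D(r)$ it is done one variable at a time.

**Lemma 5** *For every $0<\delta<1$, the classes $\mathcal T$ and $\mathcal D(r)$ have covering procedures with accuracy $\delta$ and slack $\omega=n\log((n+1)d)$.*

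**Proof:** For $q$ in the class, form $q^\circ$ by mixing each conditional distribution with the uniform one, giving the latter weight $1/(n+1)$. Then $q^\circ$ belongs to the class and $q^\circ\ge q/e$. All its table entries are at least $1/((n+1)d)$, so $q^\circ\ge e^{-\omega}$.

Let $L=\lceil\log_2(1/\delta)\rceil$, $k=4+\log(1/\delta)$ and $G_1=\mathrm{Sp}(V)$. In round $l$, draw a sample from $\sigma$ with weights $h1_{G_l}/\sigma\le B$. Let $\hat\rho$ be its normalized empirical distribution and $\hat q$ the member of maximum likelihood, taken to be uniform if all weights vanish. Put

$$u_l=\hat q^{\,\circ},\qquad G_{l+1}=\{x\in G_l:h(x)>e^{2k+1}u_l(x)\}.$$

Return $u=L^{-1}\sum_lu_l$ with $\Lambda=Le^{2k+1}$. Again $\{h>\Lambda u\}\subseteq G_{L+1}$.

Assume that $\sum h\le1$, and consider a round in which

$$h(G_l)>\delta+\omega\,h\{h>q\} \tag{4}$$

for some $q$. Put $\rho=h1_{G_l}/h(G_l)$. Where $h\le q$ we have $\rho/q^\circ\le e/\delta$. The remaining configurations have $\rho$-probability at most $1/\omega$, and there $\log(\rho/q^\circ)\le\omega$. Thus $C(\rho,q^\circ)\le2+\log(1/\delta)$.

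The expected logarithm of a smoothed member is a linear function of the probabilities of family configurations. There are polynomially many of these, and the coefficients are at most $\log((n+1)d)$ in absolute value. Since $h(G_l)>\delta$, a sample of polynomial size makes the expectations under $\rho$ and $\hat\rho$ differ by at most $1/2$ for all smoothed members, except with probability $\delta/L$. In that case

$$E_\rho\log u_l\ge E_{\hat\rho}\log\hat q-\tfrac32\ge E_{\hat\rho}\log q^\circ-\tfrac32\ge E_\rho\log q^\circ-2 .$$

Hence $C(\rho,u_l)\le k$. Since $h\le\rho$ on $G_l$, inequality (1) gives $\rho(G_{l+1})\le1/2$.

So, with probability at least $1-\delta$, every round in which (4) holds for some $q$ halves the remaining mass. Either some round has no such $q$, or $h(G_{L+1})\le2^{-L}\le\delta$. Both alternatives imply (2). □

## 4 Recovering the removed dependences

In this section the evidence is fixed, and so are strictly positive guides $u_0=1,u_1,\dots,u_{t-1}$ and a population size $N$.

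The *backward pass* from $x\in\mathrm{Sp}(V_t)$ starts with the single path $(x)$ of weight one. For $s=t-1,\dots,0$ it treats the current paths $\xi^i=(\xi^i_{s+1},\dots,\xi^i_t)$, with weights $w^i$, as follows.

1. Compute $m^i=w^i\,(u_sM_{s+1})(\xi^i_{s+1})$ and $S_s=\sum_im^i$. If $S_s=0$, all later populations are empty.
2. Otherwise create $N$ new paths independently. For each, choose $i$ with probability $m^i/S_s$, and draw $z$ with probability proportional to $u_s(z)M_{s+1}(z,\xi^i_{s+1})$. Give the path $(z,\xi^i)$ the weight $S_s/(Nu_s(z))$.

The final population is a random measure $\hat\mu_x$ on paths ending in $x$. The expected total weight passed from path $i$ to its extension by $z$ is $w^iM_{s+1}(z,\xi^i_{s+1})$. By induction, $E\hat\mu_x=\mu_x$, where $\mu_x$ gives each path ending in $x$ the weight $\prod_{s\le t}M_s(x_{s-1},x_s)$. In particular,

$$E\,\hat\mu_x(1)=\alpha_t(x),\qquad E\,S_s=(u_sM_{s+1}\cdots M_t)(x). \tag{5}$$

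For a number $K_1\ge1$, put

$$\Gamma_s=\{\pi_s\le K_1u_s\},\qquad \lambda_{s,t}=\frac{Z_s}{Z_t}\sum u_sM_{s+1}\cdots M_t .$$

A path ending at step $t$ is *covered* if $x_s\in\Gamma_s$ for all $s<t$. The sets $\Gamma_s$ occur only in the analysis. The procedure never tests membership of them.

**Lemma 6** *Let $f$ be a function of paths with values in $[0,1]$ which vanishes unless the path is covered. Then*

$$\frac1{Z_t}\sum_xE\,\bigl|\hat\mu_x(f)-\mu_x(f)\bigr|\le\varrho_t,\qquad\text{where}\quad\varrho_t=\sum_{s<t}\sqrt{K_1\lambda_{s,t}/N}.$$

**Proof:** For $\xi=(\xi_s,\dots,\xi_t)$ let

$$f_s(\xi)=\sum_{x_0,\dots,x_{s-1}}M_1(x_0,x_1)\cdots M_s(x_{s-1},\xi_s)\,f(x_0,\dots,x_{s-1},\xi),$$

with $f_0=f$. For $s<t$, this is at most $\alpha_s(\xi_s)$ and vanishes unless $\xi_s\in\Gamma_s$. Hence $f_s(\xi)\le K_1Z_su_s(\xi_s)$.

Let $D_s=\sum_iw^if_s(\xi^i)$, summed over the population at level $s$. Then $D_t,\dots,D_0$ is a martingale from $\mu_x(f)$ to $\hat\mu_x(f)$. Given the population at level $s+1$, the variable $D_s$ is a sum of independent terms lying between $0$ and $K_1Z_sS_s/N$. Its conditional variance is therefore at most $K_1Z_sS_sD_{s+1}/N$. By the Cauchy-Schwarz inequality,

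$$E|D_s-D_{s+1}|\le\sqrt{K_1Z_s/N}\,\sqrt{E\,S_s}\,\sqrt{\mu_x(f)} .$$

Sum over $x$ and use the Cauchy-Schwarz inequality again. By (5) we have $\sum_xE\,S_s=\lambda_{s,t}Z_t/Z_s$, and also $\sum_x\mu_x(f)\le Z_t$. The sum is thus at most $Z_t\sqrt{K_1\lambda_{s,t}/N}$. Summation over $s$ completes the proof. □

At the closing step there is only one starting point, and hence only one measure $\hat\mu$. We return $\hat Z=\hat\mu(1)$ together with a path drawn from $\hat\mu/\hat Z$, or an arbitrary path if $\hat Z=0$.

**Lemma 7** *Let $\ell$ be the posterior probability that the true path is not covered. The returned path is within $\ell+\varrho_{T+1}$ of the posterior in total variation, and $E|\hat Z/Z_T-1|\le2\ell+\varrho_{T+1}$.*

**Proof:** Let $f$ indicate the covered paths in a set $F$. Put $a=\hat\mu(f)/Z_T$, $a_0=Ea$ and $b=\hat Z/Z_T$. Then $Eb=1$ and $a_0\ge p(F\mid y)-\ell$. Reading $a/b$ as zero when $b=0$, and using $1/b\ge2-b$, we get

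$$a/b\ge\min(a,a_0)(2-b)\ge a_0(2-b)-2(a_0-a)_+ .$$

By Lemma 6, $2E(a_0-a)_+=E|a-a_0|\le\varrho_{T+1}$. So the returned path lies in $F$ with probability at least $p(F\mid y)-\ell-\varrho_{T+1}$. This holds for every $F$, which proves the first claim.

For the second, let $F$ contain all paths. Then $E|b-1|=2E(1-b)_+\le2(1-a_0)+2E(a_0-a)_+$. □

## 5 Accumulation of error

### 5.1 The guides can be built one step at a time

Let $K\ge1$ and $0<\epsilon<1$. Suppose that classes $\mathcal Q_t$ on $\mathrm{Sp}(V_t)$ have covering procedures with slack $\omega$ and accuracy $\delta$, where

$$\theta=\frac{\epsilon}{(10+2\omega)T},\qquad H=\frac K\theta,\qquad\delta=\frac{\theta}{2H}. \tag{6}$$

Let $\Lambda$ be the largest of their factors, and put

$$J=\Bigl\lceil\log_2\frac{d^{nT}}{\theta}\Bigr\rceil,\qquad K_1=\frac{2H\Lambda(J+2)}{\theta},\qquad B=\frac{K_1d}{\theta},\qquad N=\Bigl\lceil\frac{K_1(T+1)^2}{\theta^2}\Bigr\rceil .$$

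These definitions are not circular, because $\Lambda$ does not depend on $B$. For $t=1,\dots,T$ we proceed as follows.

1. Define $\tilde\alpha(x)$ as the smaller of the total weights of two independent backward passes from $x$, using $u_0,\dots,u_{t-1}$. A value is generated when first requested and is then remembered, so $\tilde\alpha$ behaves as a function drawn in advance.
2. Obtain $\sigma$ from $u_{t-1}$ as in Definition 2.
3. For each $c=1,\tfrac12,\dots,2^{-J}$, run the covering procedure on
$$h_c=\min\bigl(\tilde\alpha/(cH),\,B\sigma\bigr)$$
and call the result $u^{(c)}$.
4. Let $u_t$ be the average of these $J+1$ guides and the uniform probability function.

We finish with the closing pass of Section 4. The scales $c$ serve as guesses of the unknown $Z_t$.

All guides obey the same size bound, and evaluating one of them involves no earlier guide. Each value of $\tilde\alpha$ costs $O(NT)$ of the operations in Definition 2, together with a polynomial amount of arithmetic. If the steps are tractable for the guides $u_t$, the running time is therefore polynomial in $r$, $K$ and $1/\epsilon$.

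### 5.2 Mass lost earlier does not cause further loss

Let $q_t\in\mathcal Q_t$ be any functions depending only on $y_1,\dots,y_t$. For $(X,Y)$ drawn from the model, put

$$\eta_t=P\bigl(\pi_t(X_t)>Kq_t(X_t)\bigr),\qquad\eta=P\bigl(\pi_t(X_t)>Kq_t(X_t)\text{ for some }t\le T\bigr). \tag{7}$$

The procedure makes no use of the $q_t$.

**Theorem 1** *Under the assumptions of Section 5.1, the posterior error of the procedure is at most*

$$\eta+\omega\sum_{t=1}^T\eta_t+\epsilon ,$$

*and $E|\hat Z/Z_T-1|$, averaged over the evidence, is at most twice this quantity.*

**Proof:** Expectations now include the evidence. The guide $u_s$ depends only on $y_1,\dots,y_s$ and the random choices of the procedure. Given these, $\lambda_{s,t}$ is the ratio of some probability function of $(y_{s+1},\dots,y_t)$ to the true conditional one. Thus $E\lambda_{s,t}\le1$, and

$$E\varrho_t\le(T+1)\sqrt{K_1/N}\le\theta\qquad\text{for }t\le T+1. \tag{8}$$

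By Lemma 7, it remains to bound the probability that the true path is not covered.

Fix $t\le T$, and drop this subscript from $\alpha$, $\pi$, $q$ and $Z$. Let $\beta(x)\le\alpha(x)$ be the $\mu_x$-weight of the covered paths ending in $x$, and let

$$O=\{x:x\notin\Gamma_t,\ \pi(x)\le Kq(x)\}.$$

The probability that $X_s\in\Gamma_s$ for all $s<t$ and $X_t\in O$ equals $E[\beta(O)/Z]$. We shall prove that

$$E[\beta(O)/Z]\le(9+2\omega)\theta+\omega\eta_t . \tag{9}$$

*Errors of the estimate.* Define the deficit and the excess of $\tilde\alpha$ by

$$b^-=\sum(\beta-\tilde\alpha)_+,\qquad b^+=\tilde\alpha\{\tilde\alpha>\alpha/\theta\}.$$

Let $f$ indicate the covered paths. The total weight of a pass is at least $\hat\mu_x(f)$, which has mean $\beta(x)$. So each of the two passes contributes at most $\frac12E|\hat\mu_x(f)-\beta(x)|$ to the expected deficit at $x$. Lemma 6 and (8) give $E[b^-/Z]\le\theta$.

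By (5), Markov's inequality and the independence of the two passes, $\tilde\alpha(x)$ exceeds $v\alpha(x)$ with probability at most $v^{-2}$. Hence

$$E[b^+/Z]\le\theta+\int_{1/\theta}^\infty v^{-2}\,dv=2\theta .$$

Since $\tilde\alpha(x)$ has mean at most $\alpha(x)$, we also have $E[\tilde\alpha\{\pi>Kq\}/Z]\le\eta_t$.

*Exceptional events.* We set aside four events, each of probability at most $\theta$.

(a) The event $Z<2^{-J}$. Its probability is at most $d^{nT}2^{-J}$. Outside it, let $c$ be the scale with $Z\le c<2Z$, and write $h=h_c$ and $u=u^{(c)}$.

(b) The event $\sum\tilde\alpha>Z/\theta$. Its probability is bounded by Markov's inequality. Outside (a) and (b) we have $\sum h\le1$.

(c) The event $\kappa Z_{t-1}/Z>d/\theta$. The left side has mean at most $d$ by Definition 2.

(d) The event that (a) does not occur and $\sum h\le1$, but (2) fails for $u$. Its probability is at most $\delta\le\theta$.

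Since $\beta(O)\le Z$, these events contribute at most $4\theta$ to (9). Assume that none of them occurs.

*Reduction to $h$.* A covered path passes through $\Gamma_{t-1}$, so

$$\beta\le K_1Z_{t-1}\,u_{t-1}M_t\le K_1Z_{t-1}\kappa\,\sigma\le ZB\sigma\le cHB\sigma .$$

It follows that $cHh\ge\min(\tilde\alpha,\beta)$, and therefore

$$\beta(O)\le b^-+cH\,h(O). \tag{10}$$

*The three parts of $O$.* First consider the part where $h>q$. If $h>q$ and $\pi\le Kq$ at some point, then at that point $\tilde\alpha>cHq\ge\alpha/\theta$. Since $cHh\le\tilde\alpha$, this part contributes at most $b^+$ to $cH\,h(O)$. The same observation shows that

$$cH\,h\{h>q\}\le b^++\tilde\alpha\{\pi>Kq\}. \tag{11}$$

Next consider the part where $h\le\Lambda u$. As $O$ is disjoint from $\Gamma_t$, we have there

$$h\le\Lambda(J+2)u_t\le\Lambda(J+2)\pi/K_1=\theta\pi/(2H).$$

This part contributes at most $\theta Z$.

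On the remainder, $\Lambda u<h\le q$. By (2), (6) and (11), it contributes at most

$$\theta Z+\omega\bigl(b^++\tilde\alpha\{\pi>Kq\}\bigr).$$

Insert the three contributions in (10), divide by $Z$ and take expectations. Together with the exceptional events, the total is at most

$$4\theta+\theta+2\theta+\theta+\theta+\omega(2\theta+\eta_t),$$

which proves (9).

*Conclusion.* Suppose that the true path is not covered, and consider the first $t$ with $X_t\notin\Gamma_t$. Either $X_t$ lies in the set $O$ of that step, or the event defining $\eta$ occurs. Hence

$$E\ell\le\eta+\omega\sum_t\eta_t+(9+2\omega)T\theta .$$

Now apply Lemma 7, (8) and (6). Averaging the distribution of the returned path over the guides cannot increase the mean total variation distance. □

The right side of (9) does not involve the mass left uncovered before step $t$. This is why the errors add instead of multiplying.

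### 5.3 The factor $K$ affects only the running time

**Theorem 2** *Consider a sequential model with elementary steps and a given layout of each $V_t$, or one with stored slices. Let $r,K\ge1$ and $0<\epsilon<1$, and put $\zeta=\epsilon^2/(800KT^2)$. There is a randomized procedure with running time polynomial in the size of the model, $r$, $K$ and $1/\epsilon$, and with the following property. For every choice of $q_t\in\mathcal S(r,\zeta)$ depending only on $y_1,\dots,y_t$, its posterior error is at most $\eta+\epsilon$, where $\eta$ is defined by (7). It also estimates the probability of the evidence with mean relative error at most $2(\eta+\epsilon)$.*

**Proof:** With $\omega=0$, (6) gives $\delta/4=\zeta$. The uniform function is the square of a stored unit vector, so the guides of Lemma 4 remain averages of such squares after step 4 of the procedure. Now apply Lemma 2, Lemma 4 and Theorem 1. □

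**Theorem 3** *Consider a sequential model with elementary steps, and let each $\mathcal Q_t$ be $\mathcal T$ or a given class $\mathcal D(r)$. There is a randomized procedure with running time polynomial in the size of the model, $r$, $K$ and $1/\epsilon$, whose posterior error is at most*

$$\bigl(1+n\log((n+1)d)\bigr)\sum_t\eta_t+\epsilon$$

*for every choice of $q_t\in\mathcal Q_t$ depending only on $y_1,\dots,y_t$.*

**Proof:** Apply Lemma 2, Lemma 5 and Theorem 1, and use $\eta\le\sum_t\eta_t$. □

**Corollary 1** *In the setting of Theorem 2, let each $q_t$ depend only on $y_1,\dots,y_t$ and be a mixture of at most $m$ functions which fit the layout with $r$ states.*

*(i) If $\sum_tE\,C(\pi_t,q_t)\le\Delta$, then for every $K>e$ the posterior error can be made at most*

$$\frac{\Delta}{\log K-1}+\epsilon$$

*in time polynomial in $m$, $r$, $K$ and $1/\epsilon$.*

*(ii) If $E\sum\pi_t^2/q_t\le W$ for all $t$, then the posterior error can be made at most $\epsilon$ in time polynomial in $m$, $r$, $W$ and $1/\epsilon$. The same holds for $q_t\in\mathcal Q_t$ in the setting of Theorem 3.*

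**Proof:** By Lemma 1, Theorem 2 applies with $mr$ and $mK$ in place of $r$ and $K$. For (i), bound each $\eta_t$ by (1). For (ii), Markov's inequality gives $\eta_t\le W/K$. Take $K=2(1+\omega)TW/\epsilon$ and run the procedure with $\epsilon/2$. □

If $q_t$ is obtained from $\pi_t$ by a sequence of edge removals, then $C(\pi_t,q_t)$ is the sum of the conditional mutual informations of the edges removed (Kjærulff 1993, Theorems 11 and 12). Part (i) thus bounds the posterior error by the total information of the best sequences of removals which fit the layouts. Neither these removals nor the exact beliefs are ever computed. Part (ii) shows that the removed edges need not be weak. A loss of $O(\log n)$ at every step, measured by the logarithm of $E\sum\pi_t^2/q_t$, can be recovered in polynomial time.

## 6 Some examples

### 6.1 Repeated edge removal

Let the state consist of two bits. Initially they are equal, and their common value is 1 with a small probability $a$. At each step both are replaced by their disjunction. There is no evidence.

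The exact belief never changes, and removing its only edge loses information $O(a\log(1/a))$. If the edge is removed after every update, however, each bit is assigned probability $1-(1-a)^{2^{t-1}}$ at step $t$. After $\lceil\log_2(1/a)\rceil+1$ steps the error is at least $1-e^{-1}-a$. The losses of the exact beliefs up to that time total only $O(a\log^2(1/a))$. So no bound like Corollary 1(i) holds for the plain alternation of updating and edge removal.

### 6.2 Processes on a line

Let the variables of each $V_t$ be numbered consecutively, and use the layout formed by the initial segments and the single variables. Assume elementary steps or stored slices, and let $d$ be fixed.

Suppose first that, for fixed $a\ge1$ and $\xi>0$, the mutual information under $\pi_t$ between variables $i<j$, given those between them, has mean at most $ae^{-(j-i)/\xi}$. Removing all edges longer than $l$ leaves a Markov chain of order $l$, which fits the layout with $d^l$ states. By the chain rule, its divergence from $\pi_t$ is the sum of these informations over $j-i>l$. Hence $\Delta\le aTn^2e^{-l/\xi}$.

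With $l=\lceil\xi\log(aTn^2/\epsilon)\rceil$ and $K=e^2$, Corollary 1(i) gives posterior error $2\epsilon$ in polynomial time. Only conditional dependence is required to decay. Distant variables may be perfectly correlated, and the process need not forget its past.

Suppose instead that for every division of the line into a left part and a right part, with configurations $a$ and $b$,

$$E\sum_{a,b}\frac{\pi_t(a,b)^2}{\pi_t(a)\pi_t(b)}\le W .$$

Let $q_t$ be the product of the marginals on consecutive blocks of length $l$. Then $\pi_t/q_t$ is a product of at most $n/l$ ratios, each comparing a block and its predecessors with the product of their two marginals. Marginalization does not increase the displayed sum, so each ratio has mean at most $W$ at the true state. Thus $\eta\le\epsilon$ for $K=(nTW/\epsilon)^{n/l}$.

If $W$, $T$, $1/\epsilon$ and the size of the model are polynomial in $n$, then $l=\lceil\sqrt{n\log n}\rceil$ gives posterior error $2\epsilon$ in time $\exp O(\sqrt{n\log n})$. An exact belief table has $d^n$ entries.

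### 6.3 Approximations with hidden variables

Suppose that, for each node $A$ of the layout, $q$ is a mixture of $k$ products of a function of $x_A$ and a function of $x_{V\setminus A}$. A hidden Markov chain with $k$ hidden states along the line is an example. Write

$$q(a,b)=q(a)\sum_jw_j(a)\nu_j(b),$$

where $w(a)$ and the $\nu_j$ are probability functions. Round each $w_j(a)$ down to a multiple of $\zeta^2/(2nk)$, and call the result $\tilde q$. The matrix $\sqrt{\tilde q}$ has rank at most $r=(1+2nk/\zeta^2)^k$, and

$$\|\sqrt q-\sqrt{\tilde q}\|^2\le\sum|q-\tilde q|\le\zeta^2/(2n).$$

Grasedyck (2010) proved that if every matrix $\phi_A$ is within Euclidean distance $\zeta'$ of a matrix of rank at most $r$, then $\phi$ is within $\sqrt{2n}\,\zeta'$ of a function of rank at most $r$. Hence $q\in\mathcal S(r,\zeta)$. For each fixed $k$, Theorem 2 therefore applies in polynomial time to functions $q_t$ of this kind.

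### 6.4 Limits of the method

Consider a network with an observed bit which equals 1 with probability $a$, followed by $k$ uniform hidden bits $x$ and then $k$ observed bits. The last bits equal $\varphi(x)$ if the first bit is 1 and are zero otherwise, where $\varphi$ is a permutation of $\{0,1\}^k$. Suppose that the tables are available only through evaluations.

If the first bit is 1, the posterior is concentrated on a single preimage. For uniformly random $\varphi$, a procedure making $Q$ evaluations returns this preimage with probability at most $(Q+1)2^{-k}$. For some $\varphi$, its posterior error is therefore at least $a(1-(Q+1)2^{-k})$.

Take every $q_t$ uniform. With $K=1$ we have $\eta=a$, so no polynomial-time procedure can replace $\eta$ in Theorem 2 by a smaller multiple of $\eta$. With $a=1$ and $K=2^k$ we have $\eta=0$, and an error below $1/2$ requires a number of evaluations of order $K$.

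## 7 Concluding remarks

For networks processed in temporal or topological order, the results answer the two questions of Kjærulff (1993) in an averaged form. The error after evidence is bounded by quantities which refer only to the exact beliefs, and the computation starts from the original conditional probabilities. Once a layout is given, there is also no need to choose between edge removal and annihilation. The same procedure competes with every combination of the two which fits the layout, including combinations which change with the evidence.

The polynomials have high degree, and we make no claim of practical efficiency. All earlier guides are retained, so the cost of a step grows with $T$. The guarantee is an average over evidence generated by the model, and says little about evidence which the model regards as exceptional.

Two problems remain open. The first is to find a suitable layout efficiently, beyond the case of trees treated in Theorem 3. The second concerns approximations with hidden variables, for which the cost in Section 6.3 is exponential in the number of hidden states. By Theorem 1, a covering procedure of polynomial cost for that class would remove this dependence for models with elementary steps.
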